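\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fat}{\mathrm{fat}}

\title{Near-Optimal Coresets for Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for Gaussian mixtures is a weighted subset of the data on which every mixture has nearly the same log-likelihood as on the whole data. We determine its optimal size up to logarithmic factors. For mixtures of $k$ Gaussians in $\R^d$ whose covariance eigenvalues are within a factor $\kappa\ge2$ of one another, the size for accuracy $\eps$ is
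\[
\frac{\kappa kd}{\eps^2}\cdot\min\Big\{1+\sqrt{\frac{k}{\kappa d}},\ d,\ \frac1{\eps^2}\Big\}.
\]
The upper bound holds for all parameters and improves the bound $O(\kappa^2k^6d^4/\eps^2)$ of Lucic, Faulkner, Krause and Feldman. The lower bound holds when $\eps$ is below an absolute constant and $k,d$ exceed polylogarithmic thresholds. The coreset is computed from $n$ points in time $O(nkd+n\log n)$. With $O(s)$ more points, a coreset can also preserve any $s$ prescribed statistics exactly, so that one subset is accurate for the method of moments and approximates every likelihood.
\end{abstract}

\noindent\textbf{Keywords:} Coreset $\cdot$ Gaussian Mixture Models $\cdot$ Latent Variable Models $\cdot$ Lower Bounds

\section{Introduction}\label{sec:intro}
A coreset lets one train a model on a small weighted subset in place of the dataset. Ranjan and Shit \cite{RS} showed that, for models with $k$ latent variables, $O(k^3)$ weighted points reproduce the whitened third moment exactly. Such an \emph{accurate} coreset serves tensor decomposition. It gives no control of the likelihood, by which these models are usually trained and compared. We ask how many points are needed to preserve the likelihood of a Gaussian mixture.

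Let $\theta=(\gamma_i,\mu_i,\Sigma_i)_{i}$ be a mixture of at most $k$ Gaussians in $\R^d$, with mixing weights $\gamma_i>0$ and density $p_\theta$. We call it \emph{$\kappa$-conditioned} if all eigenvalues of all $\Sigma_i$ lie in an interval $[a,\kappa a]$, where $a>0$ may depend on $\theta$. Put $Z_\theta=\sum_i\gamma_i\det(2\pi\Sigma_i)^{-1/2}$ and $\pi_i=\gamma_i\det(2\pi\Sigma_i)^{-1/2}/Z_\theta$. Then $-\ln p_\theta(x)=f_\theta(x)-\ln Z_\theta$, where the part that depends on the data is
\[
f_\theta(x)=-\ln\sum_i\pi_i\exp\Big(-\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\Big)\ \ge\ 0 .
\]
Let $\X\subset\R^d$ be a finite set with positive weights $u$. Following \cite{FFK,LFKF}, an \emph{$\eps$-coreset} is a weight function $w:\X\to\R_{\ge0}$ such that
\begin{equation}\label{eq:coreset}
\Big|\sum_{x\in\X}\big(w(x)-u(x)\big)f(x)\Big|\le\eps\sum_{x\in\X}u(x)f(x)
\end{equation}
for $f=f_\theta$ and every $\kappa$-conditioned $\theta$. Its size is the size of its support. Our coresets preserve the total weight, so the left side is exactly the error in the log-likelihood. Define
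\[
\Phi=\frac{\kappa kd}{\eps^2}\cdot\min\Big\{1+\sqrt{\frac{k}{\kappa d}},\ d,\ \frac1{\eps^2}\Big\}.
\]

We prove the following results.
\begin{itemize}
\item Algorithm \ref{alg:main} returns an $\eps$-coreset of size $\tilde O(\Phi)$ (Theorem \ref{thm:upper}). For $k\le\kappa d$ this is $\tilde O(\kappa kd/\eps^2)$. The size is then linear in $d$, although the model has about $kd^2/2$ parameters.
\item The same algorithm preserves any $s$ statistics exactly at an additive cost of $O(s)$ points. In particular, $O(k^3)$ more points give the guarantee of \cite{RS} as well.
\item Some datasets require $\tilde\Omega(\Phi)$ points (Theorem \ref{thm:lower}). Thus the linear dependence on $\kappa$ and all three terms of the minimum are necessary.
\item For diagonal covariances the optimal size is $\tilde\Theta(\kappa kd/\eps^2)$. For a common spherical covariance there are coresets of size independent of $d$ (Corollary \ref{cor:structured}).
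\end{itemize}

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ for the positive semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\log(\kappa kd/\eps)$. For $0\le a\le b\le\infty$, let $[t]_a^b=\min\{b,\max\{a,t\}\}$, applied entrywise to vectors, and let $t_+=\max\{t,0\}$.

For $\mathcal S\subset\R^n$, the entropy $H(\mathcal S,\delta)$ is the logarithm of the least number of sets of $\ell_\infty$-diameter at most $\delta$ that cover $\mathcal S$. A set $J$ of coordinates is \emph{$\beta$-shattered} if there are levels $(r_j)_{j\in J}$ such that, for all signs $(\sigma_j)_{j\in J}$, some $h\in\mathcal S$ satisfies $\sigma_j(h_j-r_j)\ge\beta$ for all $j\in J$. The largest size of such a set is $\fat_\beta(\mathcal S)$.

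\subsection{Related Work}
Three lines of work are relevant.
\begin{itemize}
\item \emph{Accurate coresets} apply Carath\'eodory's theorem to a loss that is linear in finitely many statistics of the data \cite{MJF,RS}. The mixture log-likelihood is not of this form. We keep statistics exact by the constrained random walk of Lovett and Meka \cite{LM}. For $L_p$ norms, exact constraints at additive cost were obtained in \cite{PT}.
\item \emph{Coresets for mixtures} were introduced by Feldman, Faulkner and Krause \cite{FFK}, who stated the size $O(dk^3/\eps^2)$ for nearly spherical components. The journal version \cite{LFKF} proves the size $O(k^6d^4\lambda^{-4}\eps^{-2})$ for eigenvalues in $[\lambda,1/\lambda]$, which corresponds to $\kappa=\lambda^{-2}$. For fixed $\kappa$ we improve on both bounds, up to logarithms. Covariances of arbitrary shape are treated in \cite{FKW}, for points on a bounded grid, through projective clustering.
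\item \emph{Coresets for $k$-means} have size $\tilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$ \cite{CSS,CLSSS}, with lower bounds in \cite{CLSS,HLW}. From this literature, including \cite{BCPSS}, we take the idea of chaining after cancelling the cost of each cluster center, and of balancing near against far clusters. Placing a center on every cluster that is not being tested is also a device from these lower bounds.
\end{itemize}
Halving along a matching was used for kernel densities by Phillips \cite{Phi}. Lemma \ref{lem:hard} rests on the classical Gumbel-max identity (see \cite{HJ}). Fourier analysis on the cube was used for sketching lower bounds by Li, Wang and Woodruff \cite{LWW}. The steps specific to covariance matrices are the shattering bound in Lemma \ref{lem:fat} and the encoding of signs in a covariance matrix in Theorem \ref{thm:lower}.

\section{Coresets for Gaussian Mixtures}\label{sec:main}
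We use three published results.

\begin{theorem}\label{thm:tools}
\begin{enumerate}
\item[(a)] \emph{\cite{BSS}} For $y_1,\dots,y_n\in\R^D$ and $0<\beta\le1$ there are weights $w_j\ge0$, at most $CD/\beta^2$ of them nonzero, with
$\sum_jy_jy_j^T\preceq\sum_jw_jy_jy_j^T\preceq(1+\beta)\sum_jy_jy_j^T$.
\item[(b)] \emph{\cite{ABCH}} For $\mathcal S\subset[-1,1]^n$ and $0<\delta\le1$, we have $H(\mathcal S,\delta)\le C\,(1+\fat_{c\delta}(\mathcal S))\ln^2(2n/\delta)$.
\item[(c)] \emph{\cite{AV}} On $n$ weighted points, $k$-means++ seeding takes time $O(nkd)$. Its expected $k$-means cost is at most $8(\ln k+2)$ times the optimum.
\end{enumerate}
\end{theorem}

We also need a form of the walk in \cite{LM}. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:round}
Let $V\subset\R^P$ be a subspace of codimension at most $P/4$. There is a random $\xi\in V\cap[-1,1]^P$ that has at least $P/8$ entries equal to $1$ and satisfies $\Pr(|\langle\xi,z\rangle|>\lambda\|z\|)\le4e^{-\lambda^2/8}$ for all $z$ and all $\lambda>0$. If $V=\R^P$, one may take a uniform sign vector, negated when most of its entries are $-1$.
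\end{lemma}

\subsection{From Likelihood to Hard Assignment}
We first remove the logarithm and the exponentials, with no loss in accuracy.

\begin{definition}[Hard query]
A \emph{component} is a function $q(x)=(x-\mu)^TM(x-\mu)+o$ with $I\preceq M\preceq\kappa I$ and offset $o\ge0$. A \emph{hard query} is a minimum of at most $k$ components. The set of hard queries is $\F$.
\end{definition}

\begin{lemma}\label{lem:hard}
(a) If \eqref{eq:coreset} holds for all $f\in\F$, then $w$ is an $\eps$-coreset. (b) An $\eps$-coreset satisfies \eqref{eq:coreset} for every $f\in\F$ that has a component with offset zero.
\end{lemma}

\begin{proof}
(a) Let $E_i$ be independent exponential variables of rate one. For real numbers $a_i$, the variable $\min_iE_ie^{a_i}/\pi_i$ is exponential with rate $\sum_i\pi_ie^{-a_i}$. Hence
\[
\E\min_i\big(a_i+\ln(E_i/\pi_i)\big)=-\ln\sum_i\pi_ie^{-a_i}+\E\ln E_1 .
\]
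Subtract the same identity with all $a_i=0$, and put $o_i=\ln(E_i/\pi_i)-\min_j\ln(E_j/\pi_j)\ge0$. This gives
\[
f_\theta(x)=\E\min_i\Big(\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)+o_i\Big).
\]
If the eigenvalues lie in $[a,\kappa a]$, then $2\kappa af_\theta$ is therefore an average of hard queries. Inequality \eqref{eq:coreset} is preserved by averaging and positive scaling.

(b) Given components $(\mu_i,M_i,o_i)$, take $\Sigma_i=\frac\tau2M_i^{-1}$ and choose the mixing weights so that $\pi_i\propto e^{-o_i/\tau}$. As $\tau\to0$, the function $\tau f_\theta$ tends pointwise to $f-\min_io_i=f$.
\end{proof}

\subsection{Framework for Coreset Construction}
Let $\varphi:\X\to\R^s$ list the statistics that are to be kept exact, where $s=0$ is allowed.

\begin{algorithm}[htb]
\caption{Coreset for Gaussian Mixtures}\label{alg:main}
\KwData{weighted set $(\X,u)$, number of components $k$, statistics $\varphi$, target size $N$}
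\KwResult{weights supported on at most $N$ points}
\While{$n:=|\X|>N$}{
Run $k$-means++ seeding. Let $\bar x$ be the center nearest to $x$, and put $\rho^2=\frac2n\sum_xu(x)\|x-\bar x\|^2$\;
Call $x$ \emph{good} if $u(x)\|x-\bar x\|^2\le\rho^2$\;
In each cluster, set aside the $W=\lfloor n/(8k)\rfloor$ heaviest good points (all of them, if there are fewer) as \emph{witnesses}\;
In each cluster, pair the other good points, leaving at most one over. Write each pair as $e=(x_e,y_e)$ with $m_e:=u(x_e)\le u(y_e)$\;
Draw $\xi$ by Lemma \ref{lem:round} for $V=\{\xi:\sum_e\xi_em_e(\varphi(y_e)-\varphi(x_e))=0\}$\;
For each $e$, subtract $\xi_em_e$ from $u(x_e)$ and add it to $u(y_e)$. Delete points of weight zero\;
}
\Return the current weights
\end{algorithm}

\paragraph{Algorithm Description:} Each round moves weight at random between points of the same cluster. The error for a query then involves only differences of costs at nearby points, even when the costs themselves are large. Witnesses keep their weights during the round. They ensure that a query which is expensive at one paired point also has a large total cost on that point's cluster.

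\begin{theorem}\label{thm:upper}
Let $k,d,\kappa\ge1$ and $0<\eps\le1/2$, and take
\[
N=C\,\Phi\,\ln^{16}(2\kappa kd/\eps)+32s .
\]
Algorithm \ref{alg:main} returns nonnegative weights on at most $N$ points that preserve $\sum_xu(x)$ and $\sum_xu(x)\varphi(x)$ exactly. With probability at least $9/10$ they form an $\eps$-coreset. For $s=0$ the running time is $O(nkd+n\log n)$.
\end{theorem}

The next three parts prove this theorem.

\subsubsection{Shattering by Quadratic Forms}
Quadratic forms on $\R^D$ have about $D^2/2$ parameters. At a fixed margin, however, the positive semidefinite ones shatter only $O(D)$ points. No bound on the norms of the forms or of the points is needed.

\begin{lemma}\label{lem:fat}
Let $y_1,\dots,y_n\in\R^D$, let $\mathcal Q$ be a linear space of symmetric $D\times D$ matrices, and let
\[
\mathcal S=\Big\{\big(\min\{1,(y_j^TQy_j)^{1/2}\}\big)_{j\le n}:\ Q\in\mathcal Q,\ Q\succeq0\Big\}.
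\]
Then $\fat_\beta(\mathcal S)\le\min\{CD/\beta^2,\dim\mathcal Q\}$.
\end{lemma}

\begin{proof}
Let $J$ be shattered with levels $r_j$, which must lie in $[\beta,1-\beta]$. Put $v_j=y_j/r_j$. For each sign pattern there is a positive semidefinite $Q\in\mathcal Q$ with $v_j^TQv_j\ge1+2\beta$ at the plus signs and $v_j^TQv_j<1$ at the minus signs.

Apply Theorem \ref{thm:tools}(a) to the vectors $(v_j,1)$, $j\in J$. We obtain weights with $n_1\le CD/\beta^2$ nonzero entries such that
\[
\sum_j(w_j-1)v_jv_j^T\succeq0\qquad\text{and}\qquad\sum_j(w_j-1)\le\beta|J| .
\]
Choose the plus sign exactly where $w_j<1$. The corresponding $Q$ gives
\[
0\le\sum_j(w_j-1)v_j^TQv_j\le\sum_j(w_j-1)-2\beta\sum_{j:\,w_j<1}(1-w_j)\le\beta|J|-2\beta(|J|-n_1).
\]
Thus $|J|\le2n_1$.

If $|J|>\dim\mathcal Q$, some nonzero vector $a$ satisfies $\sum_ja_jv_j^TQv_j=0$ for all $Q\in\mathcal Q$. We may assume $\sum_ja_j\ge0$. The signs of $a$ then give a $Q$ with $\sum_ja_j(v_j^TQv_j-1)>0$, which is a contradiction.
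\end{proof}

We also use the standard bound $\fat_\beta\le\beta^{-2}$ for the class $\{(\langle\zeta,v_j\rangle)_j:\|\zeta\|\le1\}$ when all $\|v_j\|\le1$. Indeed, averaging over random signs gives $\beta|J|\le\E\|\sum_j\sigma_jv_j\|\le\sqrt{|J|}$.

\subsubsection{Entropy of the Queries}
Consider one round with $n\ge\max\{8k,32s,\kappa kd\}$, and put $L=\ln n$. At least $n/2$ points are good, and at most $k(W+1)\le n/4$ good points are unpaired. So there are at least $n/8$ pairs. Lemma \ref{lem:round} applies, and the round deletes at least $n/64$ points.

Fix the centers and the pairs. Let $\alpha\ge1$ be the ratio of their $k$-means cost to the optimal one, which is positive because $n>k$. For a point $x$ of a pair $e$, write $m_x=m_e$. For $f\in\F$ define
\[
t_f(x)=\sqrt{\frac{m_xf(x)}{\kappa\rho^2}}\quad(x\text{ paired}),\qquad T_f=\frac1{\kappa\rho^2}\sum_{x\in\X}u(x)f(x).
\]
Then
\begin{equation}\label{eq:basic}
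\sum_xt_f(x)^2\le T_f,\qquad T_f\ge T_0:=\frac n{2\alpha\kappa},\qquad|t_f(x_e)-t_f(y_e)|\le2 .
\end{equation}
The first inequality uses $m_x\le u(x)$. The second uses $f(x)\ge\min_i\|x-\mu_i\|^2$. For the third, each $\sqrt{q(x)}=\|(M^{1/2}(x-\mu),\sqrt o)\|$ is $\sqrt\kappa$-Lipschitz, hence so is $\sqrt f$, and $\|x_e-y_e\|\le2\rho/\sqrt{m_e}$.

\begin{lemma}\label{lem:entropy}
Let $4\le R\le n$, $1/n\le\delta\le1$ and $T>0$. Put $k_T=\min\{k,\lfloor4T/(WR^2)\rfloor\}$. Then
\begin{align}
H\big(\{[t_f]_0^R:f\in\F\},\delta\big)&\le CL^2\,kd\min\{R^2,d\}/\delta^2,\label{eq:low}\\
H\big(\{[t_f]_R^n:T_f\le T\},\delta\big)&\le CL^2\,k(d+k_T)/\delta^2.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Clipping commutes with taking a minimum, and the minimum is $1$-Lipschitz in $\ell_\infty$. On any fixed set of points we may therefore bound the entropy for one component $q$ and multiply by $k$.

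Write $q(x)=\hat x^TQ\hat x$ with $\hat x=(x,1)$ and $Q\succeq0$. The vector $[t_q]_0^R/R$ belongs to the class of Lemma \ref{lem:fat} for the points $\sqrt{m_x}\,\hat x/(R\sqrt\kappa\rho)$. Theorem \ref{thm:tools}(b) at scale $\delta/R$ gives \eqref{eq:low}.

For \eqref{eq:high}, call a cluster \emph{active} if it contains a paired point $x$ with $t_f(x)>R$. Such a cluster has $W$ witnesses. Each witness $x'$ satisfies $u(x')\ge m_x$ and $\|x-x'\|\le2\rho/\sqrt{m_x}$, so
\[
\sqrt{u(x')f(x')}\ge\sqrt{m_x}\big(\sqrt{f(x)}-\sqrt\kappa\|x-x'\|\big)\ge\sqrt\kappa\rho(R-2)\ge\sqrt\kappa\rho R/2 .
\]
An active cluster thus contributes at least $WR^2/4$ to $T_f$, and at most $k_T$ clusters are active. Specifying them costs entropy at most $k\ln2$. On the other clusters $[t_f]_R^n$ equals $R$.

It remains to cover $[t_q]_R^n$ on the active clusters. Put
\[
v_x=\frac{\sqrt{m_x}\,(x-\bar x)}\rho,\qquad\zeta_{\bar x}=\frac{M(\bar x-\mu)}{\sqrt{\kappa q(\bar x)}},
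\]
with $\zeta_{\bar x}=0$ if $q(\bar x)=0$. Both vectors have norm at most one. Expanding $q$ around $\bar x$ gives
\[
t_q(x)^2=\sigma_x^2+2\sigma_x\lambda_x+\nu_x^2,\qquad
\sigma_x=\sqrt{\frac{m_xq(\bar x)}{\kappa\rho^2}},\quad\lambda_x=\langle\zeta_{\bar x},v_x\rangle,\quad\nu_x=\sqrt{\frac{v_x^TMv_x}\kappa}.
\]
Consider the map $(\sigma,\lambda,\nu)\mapsto\big[(\sigma^2+2\sigma\lambda+\nu^2)_+^{1/2}\big]_R^n$ on $[0,\infty)\times[-1,1]\times[0,1]$. Where the expression under the root is at least $16$, we have $\sigma\ge3$ and the expression is at least $\sigma^2/3$. The partial derivatives are bounded there, so the map is $C$-Lipschitz. It equals $n$ when $\sigma\ge n+2$. Hence it suffices to cover the following three vectors at scale $c\delta$.
\begin{itemize}
\item The vector $(\nu_x)$ costs $CL^2d/\delta^2$ for all clusters together, by Lemma \ref{lem:fat} and Theorem \ref{thm:tools}(b).
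\item The vector $(\lambda_x)$ costs $CL^2/\delta^2$ per cluster, by the bound for linear functions.
\item On one cluster, every entry of $(\min\{\sigma_x,n+2\})$ is nondecreasing in the single number $q(\bar x)$. Rounding to multiples of $c\delta$ produces at most $Cn^2/\delta$ vectors. This costs $CL$ per cluster.
\end{itemize}
Adding these costs proves \eqref{eq:high}.
\end{proof}

\subsubsection{Error of the Algorithm}
Let $z_f^{a,b}$ be the vector indexed by pairs whose $e$-th entry is $([t_f(y_e)]_a^b)^2-([t_f(x_e)]_a^b)^2$, and put
\[
\err_a^b=\sup_{f\in\F}\frac{|\langle\xi,z_f^{a,b}\rangle|}{T_f}.
\]
The relative error of the round is exactly $\err_0^\infty$. The vectors $z_f^{a,b}$ add over adjacent intervals, so $\err$ is subadditive over them. The next lemma is Dudley's chaining argument, and is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:chain}
Suppose $\Gamma\ge1$ and $H(\{[t_f]_a^b:T_f\le T\},\delta)\le\Gamma/\delta^2$ for all $\delta\in[1/n,1]$. Then
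\[
\E\sup_{f:\,T_f\le T}|\langle\xi,z_f^{a,b}\rangle|\le CL\sqrt{\Gamma T}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Every round keeps the weights nonnegative and preserves the total weight and the statistics. Every round also reduces $n$ by a factor of at least $64/63$, which gives the running time. It remains to bound the error.

Put $A=\kappa kd$ and let $4\le R\le n$. Given the centers, we claim that
\begin{equation}\label{eq:three}
\E\,\err_0^R\le CL^2\sqrt{\frac{\alpha A\min\{R^2,d\}}n},\qquad
\E\,\err_R^n\le CL^2\sqrt{\frac{\alpha A}n}+\frac{CL^3k}{R\sqrt n},\qquad
\err_R^\infty\le\frac4R .
\end{equation}
Split the queries into the ranges $T/2\le T_f\le T$, for $T=2T_0,4T_0,\dots$. By Lemma \ref{lem:chain}, a range with entropy constant $\Gamma$ contributes at most $CL\sqrt{\Gamma/T}$. With \eqref{eq:low} the sum is geometric, and the first bound follows.

With \eqref{eq:high} the sum is at most $CL^2\sum_T(\sqrt{kd/T}+\sqrt{kk_T/T})$. We have $k_T=0$ for $T<WR^2/4$. For the $O(L)$ further values of $T$ up to $kWR^2$, use $k_T/T\le4/(WR^2)$. For larger $T$, use $k_T\le k$ and sum a geometric series. So $\sum_T\sqrt{kk_T/T}\le CL\sqrt{k/(WR^2)}$, and $W\ge n/(16k)$ gives the second bound.

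For the third bound, let $t$ be the larger of $t_f(x_e)$ and $t_f(y_e)$. The $e$-th entry of $z_f^{R,\infty}$ vanishes unless $t>R$. In that case its absolute value is at most $4t\le4t^2/R$ by \eqref{eq:basic}. Hence $\|z_f^{R,\infty}\|_1\le4T_f/R$, which proves \eqref{eq:three}.

We apply \eqref{eq:three} in three ways.
\begin{itemize}
\item Cutting at $R=4+4(k/(\kappa d))^{1/4}$ and at $n$ gives $\E\,\err_0^\infty\le CL^3\big(\alpha A(1+\sqrt{k/(\kappa d)})/n\big)^{1/2}$.
\item Cutting only at $R=n$ gives $\E\,\err_0^\infty\le CL^2(\alpha Ad/n)^{1/2}$.
\item Cutting only at $R=4(n/A)^{1/4}$ gives $\E\,\err_0^\infty\le CL^2\sqrt\alpha\,(A/n)^{1/4}$.
\end{itemize}
Theorem \ref{thm:tools}(c) gives $\E\sqrt\alpha\le CL$. Put $B=\min\{1+\sqrt{k/(\kappa d)},d\}$. Given the earlier rounds, a round on $n$ points therefore has expected relative error at most
\[
\mathcal E(n)=C(\ln n)^4\min\big\{(AB/n)^{1/2},(A/n)^{1/4}\big\}.
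\]
The sizes in successive rounds exceed $N$ and decrease geometrically. Moreover, $\mathcal E(\lambda N)\le(1+\ln\lambda)^4\lambda^{-1/4}\mathcal E(N)$ for $\lambda\ge1$. So the expected sum of the errors is at most $C\mathcal E(N)$. Since $\Phi=\min\{AB/\eps^2,A/\eps^4\}$, this is at most $\eps/20$ when the constant in $N$ is large enough. With probability at least $9/10$ the errors sum to at most $\eps/2$, and then they compound to at most $\eps$. Lemma \ref{lem:hard}(a) completes the proof.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0,c,C>0$ with the following property. Let $\kappa\ge2$, $0<\eps\le\eps_0$, $k\ge C\ln\kappa$ and $d\ge C(\ln(k\kappa)+\ln^2(1/\eps))$. Then there is a dataset in $\R^d$ with unit weights for which every $\eps$-coreset has size at least
\[
\frac{c\,\Phi}{\ln\kappa\cdot\ln^{16}(1/\eps)} .
\]
\end{theorem}

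We describe the idea first. The dataset consists of groups, and each group consists of cells of $m$ points. A query uses some of its components to make every group but one cheap. In the remaining group, a random parity has an error of order $\sqrt m$ on a cell that has lost many points. Each covariance matrix stores about $d\Delta$ signs, each at relative strength about $\Delta^{-1/2}$. These signs make the errors of different cells add up.

\begin{proof}
\emph{Parameters.} Put $h=\lceil\log_2(1/\eps)\rceil$, $r=20h^2$ and $K=c_0\eps^{-2}h^{-8}$, where $c_0\le1$ is a small constant. Choose $\eps_0$ so that $h\ge2$ and $K\ge1$. Let
\[
\Delta=\max\Big\{1,\Big\lfloor\min\Big\{\sqrt{\tfrac k{\kappa d}},\tfrac d4,K\Big\}\Big\rfloor\Big\},\qquad m=\lfloor K/\Delta\rfloor,\qquad k_0=\lfloor k/2\rfloor .
\]
Note that $m,\Delta\le4^h$. If $\Delta\ge2$, put $G=\lceil\kappa\Delta\rceil$ and $\Lambda=2\sqrt\kappa$. If $\Delta=1$, put $G=\lceil\kappa/\log_2\kappa\rceil$ and $\Lambda=2$. In both cases $G\ge2$.

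\medskip\noindent\emph{The dataset.} We need four families of vectors.
\begin{itemize}
\item Choose distinct $z_1,\dots,z_G\in\{0,\Lambda\}^{r_1}$, where $r_1=\lceil\log_2G\rceil$.
\item Take the graph made of $\lfloor d/(4\Delta)\rfloor$ disjoint copies of $K_{\Delta,\Delta}$. It has at most $d/2$ vertices, and its number $E$ of edges satisfies $d\Delta/8\le E\le d\Delta/4$. For an edge $e$, let $y_e$ be the indicator vector of its two endpoints.
\item Choose unit vectors $p_{g,i}$, for $g\le G$ and $i\le k_0$, with pairwise inner products at most $1/2$. They exist in dimension $O(\ln(Gk))$.
\item Choose $16^h$ vectors $a_1,a_2,\ldots\in\{0,1\}^{r/2}$, any $2h$ of which are linearly independent over $\mathbb F_2$. A greedy choice works, since $(16^h+1)^{2h-1}<2^{r/2}$. Within each copy of $K_{\Delta,\Delta}$, give the edges $e$ distinct labels $a_e$ from this list.
\end{itemize}
For $g\le G$, $i\le k_0$, each edge $e$ and $j\le m$, the dataset contains the point
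\[
x_{g,i,e,j}=\Big(z_g,\ \ y_e,\ \ \frac{p_{g,i}}{\sqrt\Delta},\ \ \frac{(a_e,a_j)}{\sqrt{r\Delta}}\Big).
\]
Since $G\le\max\{k,\kappa\}+1$, these points fit in $\R^d$ after padding with zeros. The index $g$ is the \emph{group} of the point, and $(g,i,e)$ is its \emph{cell}. A group has $n_0=k_0Em$ points. The total number of points is
\[
n=Gn_0\ge\frac{c\,\kappa kd\,\Delta K}{\ln\kappa}\ge\frac{c\,\Phi}{h^{16}\ln\kappa}.
\]
Suppose that $w$ is an $\eps$-coreset of size at most $n/2$, and put $\omega=w-1$. Fix a group $g$ in which at least half of the points have $\omega=-1$. Let $\omega_{i,e}\in\R^m$ be the restriction of $\omega$ to the cell $(g,i,e)$. A cell with $l$ such points has $\|\omega_{i,e}\|\ge\sqrt l\ge l/\sqrt m$. Hence
\begin{equation}\label{eq:missing}
\sum_{i,e}\|\omega_{i,e}\|\ge\frac{n_0}{2\sqrt m}.
\end{equation}

\medskip\noindent\emph{Making the other groups cheap.} We construct a minimum $f^\circ$ of at most $k/4$ components, all with offset zero, such that $f^\circ\ge4\kappa$ on group $g$ and the sum of $f^\circ$ over all other groups is at most $C\kappa n_0$.

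If $\Delta\ge2$, use $\|x-(z_{g'},y_e,0,0)\|^2$ for every $g'\ne g$ and every edge $e$. There are $(G-1)E\le\kappa d\Delta^2/4\le k/4$ such components. Each is at least $\Lambda^2=4\kappa$ on group $g$. Every point of another group costs at most $2/\Delta$, for a total of at most $2\kappa n_0$.

If $\Delta=1$, use for each $l\le r_1$ the component
\[
\kappa\big(x^{(l)}-2+z_g^{(l)}\big)^2+\sum_{l'\ne l}\big(x^{(l')}\big)^2 ,
\]
where superscripts denote coordinates. There are $r_1\le k/4$ of them, and each is at least $4\kappa$ on group $g$. Any other group differs from $z_g$ in some coordinate $l$, so its points cost at most $4r_1+4$. The total is at most $C\kappa n_0$, because $Gr_1\le C\kappa$.

\medskip\noindent\emph{Aligning the errors.} Let $\psi$ be the piecewise linear function on $[0,r+1]$ with $\psi(l)=(-1)^l$ at the integers. It vanishes at the half-integers, and
\begin{equation}\label{eq:hinge}
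\psi(\ell)=\sum_{\tau=-1}^rb_\tau(\ell-\tau)_+\qquad\text{with }|b_\tau|\le4 .
\end{equation}
For each $i$ we choose $v_i\in\{0,1\}^r$ and a symmetric matrix $S_i$ that is supported on the edges of the graph, with entries $S_i(e)\in\{0,\pm1\}$. They define a function on group $g$,
\[
\ell(x_{g,i,e,j})=\langle v_i,(a_e,a_j)\rangle+\frac{1+S_i(e)}2\ \in[0,r+1].
\]
We claim that the choice can be made with $\|S_i\|\le8h\sqrt\Delta$ and
\begin{equation}\label{eq:signal}
\sum_{x\text{ in group }g}\omega(x)\psi(\ell(x))\ge\frac{n_0}{4\sqrt{3m}} .
\end{equation}

Fix $i$ and draw $v_i=(v',v'')$ uniformly. Put $Y_e=\sum_j\omega_{i,e}(j)(-1)^{\langle v'',a_j\rangle}$. The signs in this sum are $4$-wise independent, so $\E Y_e^2=\|\omega_{i,e}\|^2$ and $\E Y_e^4\le3\|\omega_{i,e}\|^4$. H\"older's inequality gives $\E|Y_e|\ge\|\omega_{i,e}\|/\sqrt3$. Set
\[
S_i(e)=-\operatorname{sign}(Y_e)(-1)^{\langle v',a_e\rangle},\qquad\operatorname{sign}(0)=1.
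\]
With this value, the cell $(g,i,e)$ contributes exactly $|Y_e|$ to the left side of \eqref{eq:signal}.

Condition on $v''$, and let $S$ be the block of $S_i$ on one copy of $K_{\Delta,\Delta}$. Its edge entries are $2h$-wise independent uniform signs. So $\E\operatorname{tr}S^{2h}$ counts the closed walks of length $2h$ that use every edge an even number of times. Such a walk has at most $h$ distinct edges. It is determined by its start, the steps at which it takes a new edge, those new edges, and the old edge taken at every other step. Therefore
\[
\E\operatorname{tr}S^{2h}\le2\Delta\cdot2^{2h}\cdot\Delta^h\cdot h^{2h}.
\]
Since $4\Delta\le4^{2h}$, Markov's inequality gives $\|S\|\le8h\sqrt\Delta$ with probability at least $1/2$. Replace every block that violates this bound by zero. On its cells $\ell$ is then a half-integer, so they contribute zero. The expected contribution of the index $i$ is thus at least $\sum_e\|\omega_{i,e}\|/(2\sqrt3)$. Fix an outcome that attains this value. Summing over $i$ and using \eqref{eq:missing} proves the claim.

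\medskip\noindent\emph{The queries.} Write a general point of $\R^d$ as $x=(z,y,p/\sqrt\Delta,a/\sqrt{r\Delta})$, omitting the padding coordinates. Define the quadratic polynomials
\[
\ell_i(x)=\langle v_i,a\rangle+\tfrac12+\tfrac14y^TS_iy+2(r+2)\big(\langle p_{g,i},p\rangle-1\big).
\]
At the points $x_{g,i,e,j}$ we have $\ell_i=\ell$. At all other data points $\ell_i\le(r+1)-(r+2)=-1$.

Let $\tau\in\{-1,\dots,r+1\}$. As a polynomial in $x$, the function $\ell_i-\tau$ has quadratic, linear and constant parts of norm at most $Cr\sqrt\Delta$. Choose $\eta=c/(r\sqrt\Delta)$ so that each part of $\eta(\ell_i-\tau)$ has norm at most $1/4$. Put
\[
q_0(x)=\tfrac{4\kappa}5\big(\|x-(z_g,0,0,0)\|^2+1\big),\qquad q_{i,\tau}=q_0-\tfrac{4\kappa}5\eta\,(\ell_i-\tau).
\]
The quadratic parts of these functions have eigenvalues in $[3\kappa/5,\kappa]\subset[1,\kappa]$. The functions are positive everywhere, because $\ell_i$ does not depend on $z$ and $\frac34t^2-\frac14t+\frac34>0$ for all $t$. So they are components. As $k/4+1+k_0\le k$,
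\[
f_\tau=\min\{f^\circ,q_0,q_{1,\tau},\dots,q_{k_0,\tau}\}
\]
is a hard query with a zero offset.

On group $g$ we have $q_0\le4\kappa\le f^\circ$. Hence $f_{r+1}-f_\tau$ equals $\frac{4\kappa}5\eta(\ell-\tau)_+$ on group $g$ and vanishes on the other groups. Also $\sum_xf_\tau(x)\le C\kappa n_0$. Lemma \ref{lem:hard}(b) and \eqref{eq:hinge} now give
\[
\sum_{x\text{ in group }g}\omega(x)\psi(\ell(x))\le\frac{Cr\,\eps\kappa n_0}{\kappa\eta}\le C\eps h^4\sqrt\Delta\,n_0 .
\]
Together with \eqref{eq:signal}, this gives $1\le C\eps h^4\sqrt{m\Delta}\le C\sqrt{c_0}$, where $C$ does not depend on $c_0$. For small $c_0$ this is a contradiction.
\end{proof}

The lower bound also holds for the fixed eigenvalue window $[\lambda,1/\lambda]$ of \cite{LFKF}, with $\kappa=\lambda^{-2}$, once the dataset is dilated enough. Suppose that arbitrarily large dilations had coresets of size at most $n/2$. Their weights are bounded, as one sees by testing a single Gaussian whose mean is the dilate of a fixed point outside $\X$. A large dilation plays the role of a small $\tau$ in Lemma \ref{lem:hard}(b). So a limit of these weights satisfies the conclusion of that lemma, which is all that the proof uses.

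\subsection{Structured Covariances}

\begin{corollary}\label{cor:structured}
(a) For $\kappa$-conditioned mixtures with diagonal covariances, there are $\eps$-coresets of size $\tilde O(\kappa kd/\eps^2)$. Under the hypotheses of Theorem \ref{thm:lower}, some datasets require size $\tilde\Omega(\kappa kd/\eps^2)$.

(b) For $\kappa=1$, there are $\eps$-coresets of size $k\eps^{-2}\min\{\sqrt k,\eps^{-2}\}\operatorname{polylog}(k/\eps)$.
\end{corollary}

\begin{proof}
(a) Both parts of Lemma \ref{lem:hard} keep matrices diagonal. Diagonal components lie in a linear space of dimension $2d+1$, so Lemma \ref{lem:fat} removes the factor $\min\{R^2,d\}$ from \eqref{eq:low}. Cutting only at $R=n$ gives the upper bound.

For the lower bound, run the construction with $\Delta=1$. The edges are then disjoint. Move each entry $S_i(e)$ to the diagonal positions of the two endpoints of $e$. This leaves $y_e^TS_iy_e$ and $\|S_i\|$ unchanged, and makes every component diagonal.

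(b) We have $\|x-\mu\|^2+o=\|(x,0)-(\mu,\sqrt o)\|^2$. So every hard query is a $k$-means query for $\X\times\{0\}\subset\R^{d+1}$. Apply Lemma \ref{lem:hard}(a) and the $k$-means bound of \cite{CSS,CLSSS}, whose logarithmic factors involve only $k$ and $\eps$.
\end{proof}

\section{Conclusion}
We determined the coreset size for the likelihood of $\kappa$-conditioned Gaussian mixtures, up to logarithmic factors, as a joint function of $k$, $d$, $\kappa$ and $\eps$. Exact preservation of moments can be added at an additive cost. We have not optimized the logarithmic factors. The lower bound concerns weighted subsets of the data and assumes that $d$ and $k$ exceed polylogarithmic thresholds. The optimal size in fixed dimension, and for summaries that use synthetic points, is not settled here.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Rounding in a Subspace}
\begin{proof}[Proof of Lemma \ref{lem:round}]
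Run standard Brownian motion in $V$ from the origin. When a coordinate reaches $\pm1$, freeze it, and continue in the subspace of directions in $V$ that vanish on all frozen coordinates. Let $\xi$ be the position at time $4$.

While fewer than $P/4$ coordinates are frozen, the motion has dimension at least $P/2$. If this is still the case at time $4$ with probability $\beta$, then $P\ge\E\|\xi\|^2\ge4\cdot(P/2)\beta$. So $\beta\le1/2$.

The inner product of the motion with $z$ is a continuous martingale with quadratic variation at most $4\|z\|^2$. Hence $\Pr(|\langle\xi,z\rangle|>\lambda\|z\|)\le2e^{-\lambda^2/8}$. Condition on having at least $P/4$ frozen coordinates, which at most doubles this bound. Finally, negate $\xi$ if most frozen coordinates equal $-1$. Negation does not change $|\langle\xi,z\rangle|$.

For uniform signs, the tail bound is Hoeffding's inequality.
\end{proof}

\subsection{Chaining}
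\begin{proof}[Proof of Lemma \ref{lem:chain}]
Write $z_f=z_f^{a,b}$, and consider only queries with $T_f\le T$. By \eqref{eq:basic}, the $e$-th entry of $z_f$ has absolute value at most $2(t_f(x_e)+t_f(y_e))$. So $\|z_f\|\le\sqrt{8T}$.

If $[t]_a^b\ne[t']_a^b$, then both numbers are at most $\max\{t,t'\}$. Thus $\|[t_f]_a^b-[t_{f'}]_a^b\|_\infty\le\delta$ implies
\[
\|z_f-z_{f'}\|^2\le2\sum_x\big(2\delta\max\{t_f(x),t_{f'}(x)\}\big)^2\le16\delta^2T .
\]

Let $J=\lfloor\log_2n\rfloor$. For each $0\le j\le J$, the hypothesis gives at most $\exp(4^j\Gamma)$ vectors such that every $z_f$ is within $4\cdot2^{-j}\sqrt T$ of one of them, say $z_{f,j}$. Put $z_{f,-1}=0$. The differences $z_{f,j}-z_{f,j-1}$ have norm at most $C2^{-j}\sqrt T$ and take at most $\exp(2\cdot4^j\Gamma)$ values. By the tail bound in Lemma \ref{lem:round} and a union bound,
\[
\E\sup_f|\langle\xi,z_{f,j}-z_{f,j-1}\rangle|\le C2^{-j}\sqrt T\cdot\sqrt{4^j\Gamma}=C\sqrt{\Gamma T}.
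\]
The remainder satisfies $|\langle\xi,z_f-z_{f,J}\rangle|\le\sqrt n\cdot8\sqrt T/n$. Summing over the $J+1\le CL$ scales proves the lemma.
\end{proof}

\end{document}
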